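\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,xspace}

\newcommand{\divk}{\textsc{Div}-$k$-\textsc{Median}\xspace}
\newcommand{\sat}{\textsc{Sat}\xspace}
\newcommand{\wsat}{\textsc{WSat}\xspace}
\newcommand{\domset}{\textsc{DomSet}\xspace}
\newcommand{\np}{\ensuremath{\mathbf{NP}}\xspace}
\newcommand{\p}{\ensuremath{\mathbf{P}}\xspace}
\newcommand{\wtwo}{\ensuremath{\mathbf{W}[2]}\xspace}
\newcommand{\spara}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Diversity-aware $k$-median:\\ Hardness by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the diversity-aware $k$-median problem one selects $k$ cluster centers of
minimum cost, subject to a lower bound on the number of centers in each of
several groups. Thejaswi, Ordozgoiti and Gionis proved that with overlapping
groups the problem is \np-hard, is not fixed-parameter tractable, and admits no
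approximation guarantee, even on tree metrics or with groups of size two. Their
proof imports the hardness of dominating set and of vertex cover, as well as
Bartal's tree embedding. We prove the full theorem from satisfiability alone.
The main step is a one-line count: with two facilities per variable, every
clause is a single lower-bound constraint. This gives all the statements except
the one about group size, which takes one more paragraph. As a by-product we get
a short proof of a later result of Gadekar and Thejaswi, that the problem stays
inapproximable when a feasible solution is known.
\end{abstract}

\section{Introduction}

Cluster centers are often used as representatives of a population, and then it
matters who they are. A committee, for example, should have a member close to
each constituent, and it may also need a minimum number of women, of students
and of engineers. One person can count towards several of these quotas.

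Thejaswi, Ordozgoiti and Gionis~\cite{TOG} formalized this task as the
\emph{diversity-aware $k$-median problem} (\divk). Their main result, comprising
Lemma~1, Corollary~1 and Theorems~1--4 of their paper, is the following.

\spara{Main theorem.}
\emph{When the groups may overlap:}
\begin{itemize}
\item[($i$)] \emph{\divk is \np-hard, and so is finding a feasible solution.}
\item[($ii$)] \emph{Both tasks are fixed-parameter intractable (\wtwo-hard) with
respect to the number $k$ of centers.}
\item[($iii$)] \emph{Unless $\p=\np$, no polynomial-time algorithm achieves any
multiplicative approximation factor, even on tree metrics, and even if every
group has size two.}
\end{itemize}

The original reductions are short because they start from dominating set
(\domset) and vertex cover, which are already special cases of the feasibility
problem. The work is done in the cited hardness proofs, and most of it is needed
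for~($ii$). A covering constraint can only ask that something \emph{is}
selected, whereas a clause can also ask that something is \emph{not} selected.
One cannot select a witness for each false variable, since the solution must
stay small. To prove that \domset is \wtwo-hard, Downey and Fellows~\cite{DF}
therefore order the variables and select both the true variables and the gaps
between consecutive ones. Further gadgets make these choices agree. For $n$
variables, $\ell$ of them true, this takes on the order of $\ell n^2$ vertices.

We observe that thresholds make this machinery unnecessary. If exactly $\ell$
variables are selected, then
\begin{quote}
some variable of a set $N$ is not selected if and only if at least $\ell+1-|N|$
variables outside $N$ are selected.
\end{quote}
Thus negation is itself a lower-bound constraint. The resulting reduction has
$2n$ facilities and no gadgets. It never refers to distances, so the facilities
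can be put on a path from the start and no tree embedding is needed.
Table~\ref{table:overview} compares the two proofs.

\begin{table}[t]
\centering
\footnotesize
\caption{What each proof uses beyond the hardness of (weighted) satisfiability.}
\label{table:overview}
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
Statement & Imported in~\cite{TOG} & Proved here by\\
\midrule
\np-hard, inapproximable & \np-hardness of \domset & Lemma~\ref{lemma:main}\\
Fixed-parameter intractable & intractability of \domset & Lemma~\ref{lemma:main}\\
Tree metrics & Bartal's embedding & Lemma~\ref{lemma:main}\\
Groups of size two & \np-hardness of vertex cover & Appendix~\ref{app:pairs}\\
\bottomrule
\end{tabular}
\end{table}

The simplification concerns the complete argument. Our lemma is about as long as
the reduction from \domset in~\cite{TOG}, but it replaces that reduction, the two
hardness proofs for \domset behind it, and the embedding theorem.

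We review earlier proofs in Section~\ref{sec:related}, give ours in
Section~\ref{sec:problem}, and conclude in Section~\ref{sec:conclusion}. The
proofs for groups of size two are in Appendix~\ref{app:proofs}.

\section{Related work}
\label{sec:related}

Overlapping quotas were studied in committee selection before they appeared in
this clustering problem. Celis et al.~\cite{CHV} and Bredereck et
al.~\cite{BFILS} showed that it is \np-hard to decide whether such quotas can be
met. The results of Celis et al.\ include the case of lower bounds only.

Follow-up papers on \divk derive further lower bounds from the reduction
of~\cite{TOG} and give parameterized approximation algorithms~\cite{TGOG,TGOO}.
The account in~\cite{TGOG} notes that the hardness of feasibility does not depend
on the distances. Its proofs still go through dominating set, vertex cover and
Bartal's embedding~\cite{Bartal}. Gadekar and Thejaswi~\cite{GT} proved that
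inapproximability persists on trees when feasible solutions are easy to find.
They reduce from 3-\sat, with a facility for each assignment to each clause and
with groups that keep these partial assignments consistent.

The closest precedent for Lemma~\ref{lemma:main} is the reduction of Downey and
Fellows~\cite{DF}, which starts from the same problem and also doubles the
parameter. To make two selections agree, we join a set in one block with its
complement in another. This is a familiar device when one element is selected per
block, and it is used in that form in~\cite{GT}. Here $\ell$ elements are selected
per block, and the same constraint also encodes the clauses. We have not seen this
reduction before, although something so elementary may be folklore. The argument
for groups of size two is not new: it is Karp's reduction from satisfiability
through clique to vertex cover~\cite{Karp}, with edges read as groups as
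in~\cite{TOG}. We write it out so that no step is left to a citation.

\section{Problem statement and complexity}
\label{sec:problem}

An instance of \divk has clients $C$, facilities $F$, distances $d$, groups
$F_1,\dots,F_t\subseteq F$ with integer thresholds $r_1,\dots,r_t\ge0$, and a
budget~$k$. A set $S\subseteq F$ is \emph{feasible} if $|S|=k$ and
$|S\cap F_i|\ge r_i$ for every $i$. The goal is a feasible set that minimizes
$\sum_{c\in C}\min_{s\in S}d(c,s)$. Whenever a feasible set exists, an
$\alpha$-approximation algorithm must return one whose cost is at most $\alpha$
times the optimum.

In a \emph{path instance} the facilities are numbered $1,\dots,|F|$ in any order,
$C=F$, and $d(i,j)=|i-j|$. This is a tree metric. To specify a path instance it is
enough to give its facilities, groups, thresholds and budget.

\subsection{NP-hardness}

We reduce from the following form of satisfiability.

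\spara{Weighted satisfiability (\wsat).}
The input is a CNF formula $\varphi$ over a set $X$ of variables and an integer
$1\le\ell\le|X|$. The question is whether $\varphi$ has a satisfying assignment
with exactly $\ell$ true variables.

\smallskip
We identify an assignment with its set $A\subseteq X$ of true variables. We write
a clause as a pair $(P,N)$, where $P$ is the set of variables that occur in it
positively and $N$ is the set of those that occur negated. Then $A$ satisfies
$(P,N)$ if and only if
\begin{equation}
\label{eq:clause}
|A\cap P|+|N\setminus A|\ \ge\ 1 .
\end{equation}

\begin{lemma}
\label{lemma:main}
From an instance $(\varphi,\ell)$ of \wsat one can build, in polynomial time, a
path instance with budget $k=2\ell$ that has a feasible solution if and only if
$\varphi$ has a satisfying assignment of size $\ell$.
\end{lemma}

\begin{proof}
Add to $\varphi$ the clause $x\vee\neg x$ for every $x\in X$, which does not
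change its satisfying assignments. Let $X'$ be a disjoint copy of $X$, and write
$Y'$ for the copy of $Y\subseteq X$. The facilities are $X\cup X'$ and the budget
is $2\ell$. The groups are $X$ and $X'$, each with threshold $\ell$, and for every
clause $(P,N)$ the group
\[
P\cup(X\setminus N)'\qquad\text{with threshold}\qquad \ell+1-|N| .
\]
(A negative threshold is vacuous and is replaced by $0$.)

A set of $2\ell$ facilities meets the first two thresholds exactly when it has the
form $A\cup B'$ with $A,B\subseteq X$ and $|A|=|B|=\ell$. Such a set has
$|A\cap P|+\ell-|B\cap N|$ members in the group of $(P,N)$, so it meets that
threshold if and only if
\begin{equation}
\label{eq:group}
|A\cap P|+|N\setminus B|\ \ge\ 1 .
\end{equation}
For the clause $x\vee\neg x$, this says that $x\in B$ implies $x\in A$.
Feasibility therefore forces $B\subseteq A$, and hence $B=A$. When $B=A$,
inequality~\eqref{eq:group} is~\eqref{eq:clause}. So the feasible sets are
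precisely the sets $A\cup A'$ with $A$ a satisfying assignment of size~$\ell$.
\qed
\end{proof}

\begin{corollary}
\label{cor:np}
Deciding whether a path instance has a feasible solution is \np-hard. Hence so are
finding a feasible solution and solving \divk.
\end{corollary}

\begin{proof}
Satisfiability of CNF formulas (\sat) is \np-hard~\cite{Cook}. Given a formula on
$n$ variables, add $n$ unused variables. The formula is satisfiable if and only if
it now has a satisfying assignment of size $n$. Apply Lemma~\ref{lemma:main} with
$\ell=n$.
\qed
\end{proof}

\subsection{Fixed-parameter intractability}

We call a problem with parameter $k$ \emph{fixed-parameter tractable} if inputs of
length $s$ can be solved in time $f(k)\,s^{O(1)}$ for some computable $f$.

\begin{theorem}
\label{thm:fpt}
If \divk, or just its feasibility problem, is fixed-parameter tractable in $k$ on
path instances, then \wsat is fixed-parameter tractable in~$\ell$.
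\end{theorem}

\begin{proof}
The reduction of Lemma~\ref{lemma:main} runs in polynomial time and sets
$k=2\ell$.
\qed
\end{proof}

Since \wsat is the canonical \wtwo-complete problem~\cite{DF}, this reduction
proves~($ii$). The citation serves only to name the class. What is proved
in~\cite{TOG} is that a fixed-parameter algorithm for \divk would give one for
\domset. This is contained in Theorem~\ref{thm:fpt}, because \domset is the
special case of \wsat with one positive clause per closed neighborhood. The same
holds for the clique problem, which is the special case with a clause
$\neg u\vee\neg v$ per non-edge.

\subsection{Hardness of approximation}

\begin{theorem}
\label{thm:approx}
Unless $\p=\np$, no polynomial-time algorithm for \divk has a multiplicative
approximation guarantee. This holds already for path instances, and thus for tree
metrics.
\end{theorem}

\begin{proof}
Run such an algorithm up to its time bound, and accept if it has returned a
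feasible set. Whatever the factor, this accepts exactly the instances that have a
feasible solution. By Corollary~\ref{cor:np}, $\p=\np$.
\qed
\end{proof}

The next statement completes~($iii$), and with it the main theorem.

\begin{theorem}
\label{thm:pairs}
Theorem~\ref{thm:approx} holds for path instances in which every group has size
two and threshold one.
\end{theorem}

A small addition to its proof gives Theorem~4.1 of~\cite{GT}, on more restricted
instances. This is not needed for the main theorem, and we do not address the
bounds in~\cite{GT} for instances with few groups.

\begin{theorem}
\label{thm:given}
Let $\alpha(n)$ be a positive integer computable in time polynomial in $n$. Unless
$\p=\np$, there is no polynomial-time $\alpha(|F|)$-approximation algorithm for
\divk, even if a feasible solution is supplied with the input. This holds with a
single client, all points on a line, and all groups of size two and threshold one.
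\end{theorem}

Both proofs are in Appendix~\ref{app:proofs}.

\begin{remark}
A reader who takes the hardness of covering problems for granted needs even less.
With all thresholds equal to one, the feasible solutions of a path instance are by
definition the $k$-element hitting sets of its groups. Hitting set is
\wtwo-hard~\cite{Cygan}, and it is \np-hard for sets of size two~\cite{Karp}.
Together with the proof of Theorem~\ref{thm:approx}, this gives ($i$)--($iii$)
with no construction and no embedding. Apart from the choice of distances, the two
reductions in~\cite{TOG} are instances of this identity. We did not take it as our
proof because the citations would carry all the difficulty.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Under a tight budget, a lower bound on a set is an upper bound on its complement,
so group thresholds can express clauses directly. One reduction based on this fact
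gives the \np-hardness, the fixed-parameter intractability and the
inapproximability of \divk, on a path or with any other efficiently computable
choice of distances. Groups of size two need their own argument for a reason.
Their feasibility problem amounts to vertex cover, which is fixed-parameter
tractable~\cite{Cygan}, so Lemma~\ref{lemma:main} cannot hold for them unless
\wsat is fixed-parameter tractable too.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:pairs}}
\label{app:pairs}

\begin{proof}
Let $\varphi$ be a CNF formula with $m$ nonempty clauses, and let $L$ be its set
of literal occurrences. We may assume $|L|>m$, as otherwise every clause is a
single literal and satisfiability is trivial. Take the path instance with
facilities $L$ and budget $|L|-m$. Two occurrences form a group, with threshold
one, if they lie in the same clause or are negations of each other. A solution is
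feasible exactly when the $m$ facilities it omits contain no group, that is, when
they consist of one literal from each clause with no two contradictory. Such a
choice exists if and only if $\varphi$ is satisfiable. So feasibility is \np-hard
for these instances, and the proof of Theorem~\ref{thm:approx} applies.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:given}}

\begin{proof}
Add to the previous construction a set $W$ of $m$ new facilities, and a group
$\{u,w\}$ with threshold one for every $u\in L$ and $w\in W$. Set the budget to
$|L|$, so that again $m$ facilities are omitted. Replace the clients and distances
as follows. With $M=m+\alpha(|L|+m)$, put a single client at $0$, the facilities
of $W$ at $1,\dots,m$, and those of $L$ at $M+1,\dots,M+|L|$.

The facilities omitted by a feasible solution contain no group, so they all lie in
$W$ or all lie in $L$. The first case gives the solution $L$. It is always
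feasible, costs $M+1$, and is the solution we supply. The second case is possible
if and only if $\varphi$ is satisfiable, and then the solution contains $W$ and
costs~$1$. Since $\alpha(|F|)<M+1$, an $\alpha(|F|)$-approximation algorithm
returns a solution other than $L$ if and only if $\varphi$ is satisfiable.
\qed
\end{proof}

\end{document}
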